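\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EML}{\mathsf{E}_{\text{ML}}}
\newcommand{\EFA}{\mathsf{E}_{\text{FA}}}
\newcommand{\PML}{P_{\varepsilon,\text{ML}}}
\newcommand{\PFA}{P_{\varepsilon,\text{FA}}}
\newcommand{\YFA}{Y_{\text{FA}}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\mJ}{\mathcal{J}}

\begin{document}

\title{The Memory and Delay Needed to Attain the Maximum-Likelihood Error Exponent of\\ Binary Molecular Timing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter conveys one bit by releasing exactly $M$ particles at one of two times, and the particles reach the receiver after independent random delays. For diffusion, Murin, Farsad, Chowdhury and Goldsmith derived the error exponent of the simple first-arrival (FA) detector and found numerically that it is below the maximum-likelihood (ML) exponent. We determine the order of the memory needed to close this gap. The receiver knows $M$ and has a clock, $N$ memory states, and a deadline $T$. For L\'evy noise and $T\to\infty$, the critical number of states is $N_c=\max\{\sqrt M, M/\log T\}$. If $N/N_c\to\infty$, a new detector consisting of one counter attains the ML exponent. If $N/N_c\to0$, no receiver, even a randomized one, has a larger exponent than the FA detector. A corresponding result holds for every continuous and positive delay density. We also locate the value of $M$ at which the FA detector stops being nearly optimal under L\'evy noise. As the ratio of the symbol spacing $\Delta$ to the noise scale $c$ grows, the ratio of the ML and FA error probabilities is approximated, uniformly in $M$, by the Landau distribution function at $\log(M^*/M)$, where $M^*$ is an explicit constant times $e^{12(1-\log2)\Delta/c}$.
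\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} molecular communication, a message is carried by particles that travel through a fluid. A timing channel places the message in the instant at which the particles are released, so that their travel times act as additive noise. In the diffusion-based molecular timing (DBMT) channel this noise is L\'evy-distributed when there is no flow, and inverse Gaussian (IG) when there is a flow towards the receiver \cite{sri12}. Releasing many particles at once makes the link more reliable. The intended receivers are very small, however, and it is not clear how much of this gain they can realize.

Murin, Farsad, Chowdhury and Goldsmith \cite{murin17} proposed to replace the maximum-likelihood (ML) detector by one that compares the first arrival (FA) among the $M$ particles with a threshold. They derived the best rule based on this arrival \cite[Thm.~2]{murin17}, bounded the probability that it disagrees with the ML rule \cite[Thm.~3]{murin17}, and computed its error exponent \cite[Thm.~4]{murin17}. Their numerical evaluations showed that the two detectors are close for small $M$, but that the ML exponent is larger. The work \cite{murin18} extended the exponent formulas to unimodal noise densities, and also treated the mean and the last arrival. It showed that the FA detector is optimal when the mode of the noise is at the left end of its support, which is not the case for diffusion. These works leave open how simple a detector with the ML exponent can be, and whether some other very simple detector has a better exponent than the FA detector.

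In this work we answer both questions for binary signaling, when $M$ is known to the receiver, no particle is lost, and the noise density is continuous and positive on $(0,\infty)$. We measure a receiver by its number of memory states $N$ and its deadline $T$. As in \cite{murin17}, a perfect clock is available; the FA detector then has $N=2$. Theorem~\ref{thm:main} identifies a critical number of states $N_c$, which for L\'evy noise and $T\to\infty$ is of order $\max\{\sqrt M,M/\log T\}$. When $N/N_c\to\infty$ and $T\to\infty$, a new {\em reload-counter} (RC) detector attains the {\em ML exponent exactly}. When $N/N_c\to0$, the FA exponent is {\em optimal among all receivers} with $N$ states and deadline $T$, whichever arrivals they use. In particular, without a deadline the best exponent passes from the FA value to the ML value at $\frac12\log_2M$ bits of memory.

Testing with finite memory goes back to Cover \cite{cover69} and to Hellman and Cover \cite{hellman70}; see the survey \cite{berg}. Tay, Tsitsiklis and Win \cite{tay08} proved that the error probability of a tandem of sensors passing one-bit messages decays subexponentially. Wang \cite{wang24} proved that deterministic approximate counting of a stream requires a number of states linear in its length. One might therefore expect that order $M$ states are needed here, as they are for directly accumulating quantized log-likelihood ratios. The timing channel differs because the {\em total} number of arrivals is known. The RC detector is a programmable frequency divider, a standard circuit, whose modulus varies slightly with time. Comparing its final phase with $M$ reveals the log-likelihood ratio. The same feature prevents a direct use of bounds for independent observations in the converse, and we handle it by a zero-sum argument.

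Our second result concerns finite $M$. The mismatch bound of \cite{murin17} becomes loose as $M$ grows, and does not show where the FA detector ceases to be nearly optimal. For L\'evy noise, in the limit where the symbol spacing is large relative to the noise scale, Theorem~\ref{thm:landau} gives the ratio of the two error probabilities uniformly in $M$.

Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:main} states the main theorem. The RC detector is analyzed in Section~\ref{sec:rc} and the converse is proved in Section~\ref{sec:conv}. Section~\ref{sec:comp} compares the ML and FA detectors for finite $M$, and Section~\ref{sec:conc} concludes.

{\bf {\slshape Notation}:} Logarithms are natural unless a base is shown. The noise has density $f$, distribution function $F$, and tail $\Fb=1-F$. We write $\mathsf{KL}(\cdot\|\cdot)$ for relative entropy, $\gamma_{\text E}$ for Euler's constant, and $O_P,o_P$ for orders in probability.

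\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

We use the one-shot model of \cite{murin17,murin18}, under the following assumptions.
\begin{enumerate}[label={\bf A\arabic*})]
\item An equiprobable bit $S$ is sent by releasing exactly $M$ particles at time $X=S\Delta$, where $\Delta>0$. The receiver knows $M$, $\Delta$ and $f$, and shares the transmitter's clock.
\item Each particle is absorbed on arrival, and no other particles are present. The arrival times are
\begin{equation}
Y_m=X+Z_m,\qquad m=1,\dots,M,
\end{equation}
where the $Z_m$ are i.i.d. and independent of $S$. Their probability density $f$ is zero on $(-\infty,0]$, and is continuous and positive on $(0,\infty)$.
\end{enumerate}
Let $g_0(y)=f(y)$, $g_1(y)=f(y-\Delta)$, and $\ell=\log(g_0/g_1)$, with $\ell=+\infty$ on $(0,\Delta]$. A detector with output $\hat S$ has error probability $P_\varepsilon=\Pr\{\hat S\ne S\}$ and error exponent $\lim_{M\to\infty}-\frac1M\log P_\varepsilon$. Except in Section~\ref{sec:comp} and Appendix~\ref{app:landau}, $f$ and $\Delta$ are fixed.

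\subsection{The DBMT Channel}

For one-dimensional diffusion,
\begin{equation}\label{eq:diff}
f(z)=\sqrt{\frac{c}{2\pi z^3}}\exp\left(-\frac{c(1-vz)^2}{2z}\right),\qquad z>0.
\end{equation}
Here $c>0$ is the scale parameter, and $v\ge0$ is the flow velocity divided by the distance to the receiver. The case $v=0$ is the L\'evy density, for which $-\log\Fb(t)\sim\frac12\log t$ as $t\to\infty$. The case $v>0$ is the IG density, for which $-\log\Fb(t)\sim cv^2t/2$.

\subsection{Receivers with Finite Memory}

\begin{definition}[{\em $(N,T)$-receiver}]
Let $N\ge2$ and $T\in[\Delta,\infty]$. An $(N,T)$-receiver holds one of $N$ states and starts from a fixed one. It may update the state at every arrival up to time $T$, and at finitely many prescribed instants up to time $T$. For each kind of update, the new state is a measurable function of the old state, the current time, and fresh independent randomness. The decision $\hat S$ is a function of the state after the last update. The infimum of $P_\varepsilon$ over these receivers is denoted by $P^*(M,N,T)$.
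\end{definition}

The rules may depend on $M$, $\Delta$ and $f$. Thus $N$ counts what the receiver remembers about the arrivals, and does not count the clock or the description of the rules.

\section{Transmission over the DBMT Channel: The Memory--Delay Threshold}\label{sec:main}

\subsection{The ML and FA Exponents}

By Chernoff's theorem \cite{chernoff52}, as applied in \cite[Sec.~V-B]{murin17}, the exponent of the ML detector is
\begin{equation}\label{eq:EML}
\EML=-\log\min_{0\le s\le1}\varphi(s),\qquad \varphi(s)=\int_\Delta^\infty g_0^s(y)g_1^{1-s}(y)\,dy .
\end{equation}
The function $\varphi$ is positive, and it is continuous because its integrand is at most $g_0+g_1$. The FA detector is the ML rule based on $\YFA=\min_mY_m$. For the densities \eqref{eq:diff} its exponent is \cite[Thm.~4]{murin17}, \cite[Thm.~2]{murin18}
\begin{equation}\label{eq:EFA}
\EFA=-\log\Fb(\Delta).
\end{equation}
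We use \eqref{eq:EFA} as the definition of $\EFA$ for general $f$. The rule that decides $0$ exactly when $\YFA\le\Delta$ is a $(2,\Delta)$-receiver with $P_\varepsilon=\frac12\Fb(\Delta)^M$. Hence
\begin{equation}\label{eq:sandwich}
\PML\le P^*(M,N,T)\le\tfrac12e^{-M\EFA}.
\end{equation}
We first confirm that the gap found numerically in \cite{murin17} is present for all parameters.

\begin{proposition}\label{prop:gap}
For the density \eqref{eq:diff}, $\EML>\EFA$ for all $c,\Delta>0$ and $v\ge0$.
\end{proposition}

\begin{proof}
We have $\varphi(1)=\Fb(\Delta)$ and
\[
\frac{\varphi(1)-\varphi(s)}{1-s}=\int_\Delta^\infty g_0(y)\,\frac{1-e^{-(1-s)\ell(y)}}{1-s}\,dy .
\]
As $s$ goes from $0$ to $1$, the integrand increases from the integrable function $g_0-g_1$ to $g_0\ell$. The integral of $g_0\ell$ is $+\infty$, since $g_0(\Delta)>0$ and $\ell(y)\sim c/(2(y-\Delta))$ as $y\downarrow\Delta$. By monotone convergence, $\varphi(s)<\varphi(1)$ for $s$ close to $1$.
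\end{proof}

\subsection{The Threshold}

Define
\begin{equation}\label{eq:Nc}
\Lambda(T)=1-\log\Fb(T-\Delta)\in[1,\infty],\qquad N_c(M,T)=\max\left\{\sqrt M,\frac{M}{\Lambda(T)}\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume A1--A2, and let $N=N_M\ge2$ and $T=T_M\in[\Delta,\infty]$ be arbitrary sequences.
\begin{enumerate}[label=(\roman*)]
\item If $N/N_c(M,T)\to\infty$ and $T\to\infty$, then
\[
\lim_{M\to\infty}-\frac1M\log P^*(M,N,T)=\EML ,
\]
and this exponent is attained by a sequence of deterministic RC detectors.
\item If $N/N_c(M,T)\to0$, then
\[
\lim_{M\to\infty}-\frac1M\log P^*(M,N,T)=\EFA .
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{sec:rc} and~\ref{sec:conv}. There we write $\Lambda=\Lambda(T)$ and
\begin{equation}
\rho=\frac{N\min\{N,\Lambda\}}{M}.
\end{equation}
The conditions $N/N_c\to\infty$ and $N/N_c\to0$ are equivalent to $\rho\to\infty$ and $\rho\to0$, respectively. Inserting the tails of \eqref{eq:diff} gives the following.

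\begin{corollary}
Let $T\to\infty$. In Theorem~\ref{thm:main} one may take $N_c=\max\{\sqrt M,M/\log T\}$ for L\'evy noise, and $N_c=\max\{\sqrt M,M/T\}$ for IG noise. In both cases the exponent in (i) is strictly larger than the exponent in (ii).
\end{corollary}

\begin{remark}[{\em The cost of a deadline}]
For a bounded deadline, no receiver with $o(M)$ states improves on the FA exponent. For L\'evy noise and $T=M^\alpha$, $\alpha>0$, the threshold is $M/\log M$. It falls to order $\sqrt M$ only when $\log T$ is at least of order $\sqrt M$. With flow, a deadline of order $\sqrt M$ already gives the threshold $\sqrt M$.
\end{remark}

\section{Transmission above the Threshold: RC Detection}\label{sec:rc}

\subsection{The RC Detector}

Let $w$ be an integer-valued step function on $(0,\infty)$ with $J$ jumps and $|w|\le W$, where $W\ge1$. Let $k$ be an integer with $8WM\le k^2\le M^2$, and put
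\begin{equation}
d=\left\lfloor\frac{k^2}{8WM}\right\rfloor .
\end{equation}
The detector holds one counter $x$, initially zero. When a particle arrives at a time $y\le T$, it sets
\begin{equation}\label{eq:update}
x\leftarrow\begin{cases}x-1,&x>0,\\ k+d\,w(y)-1,&x=0.\end{cases}
\end{equation}
We call the second case a {\em reload}. For the final value of $x$, let $R$ be the integer in $(-k/2,k/2]$ that is congruent to $M+x$ modulo $k$. The decision is
\begin{equation}
\hat S_{\text{RC}}=\begin{cases}0,&R>0,\\1,&R\le0.\end{cases}
\end{equation}
Since $dW\le k/8$, the counter takes fewer than $2k$ values. The next lemma shows that it nevertheless measures the average of $w$ over all $M$ arrivals. Let $U$ be the number of particles that arrive after $T$.

\begin{lemma}\label{lem:rc}
If the arrival times are distinct and $U<k/8$, then
\begin{equation}\label{eq:acc}
\left|\frac{kR}{dM}-\frac1M\sum_{m=1}^Mw(Y_m)\right|\le3W(J+1)\frac kM+16W\frac Uk .
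\end{equation}
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_\nu$ be the reload times and let $V=\sum_iw(t_i)$. Every observed arrival lowers $x$ by one, and the $i$th reload also raises it by $k+dw(t_i)$. The final value therefore satisfies
\begin{equation}\label{eq:conserve}
M+x=\nu k+dV+U .
\end{equation}
The reloads divide the observed arrivals into consecutive cycles. The $i$th cycle starts at $t_i$ and contains $k+dw(t_i)\in[7k/8,9k/8]$ arrivals, except that the last cycle may be shorter. Hence $\nu\le8M/(7k)+1\le3M/k$, and $|dV|\le dW\nu\le3k/8$. Thus $|dV+U|<k/2$, and \eqref{eq:conserve} gives $R=dV+U$.

We now compare
\[
\sum_{i=1}^\nu w(t_i)\big(k+dw(t_i)\big)\qquad\text{and}\qquad\sum_{m:\,Y_m\le T}w(Y_m).
\]
A complete cycle on which $w$ is constant contributes equally to the two sums. There are at most $J+1$ other cycles, and each contributes at most $9Wk/4$ to the absolute difference. The first sum is within $dW^2\nu\le3Wk/8$ of $kV$. The second is within $WU\le Wk/8$ of $\sum_{m=1}^Mw(Y_m)$. Consequently,
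\[
\Big|kV-\sum_{m=1}^Mw(Y_m)\Big|\le3W(J+1)k .
\]
Finally, $kR/d=kV+kU/d$ and $d\ge k^2/(16WM)$, which yields \eqref{eq:acc}.
\end{proof}

\subsection{The Error Exponent}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $\epsilon>0$, and choose $s\in(0,1)$ with $\varphi(s)<e^{-\EML+\epsilon}$. Let $\ell_A$ be $\ell$ clipped to $[-A,A]$. Both $g_1e^{s\ell_A}$ and $g_0e^{-(1-s)\ell_A}$ are at most $g_0+g_1$, so both of their integrals tend to $\varphi(s)$ as $A\to\infty$. For fixed $A$, the function $\ell_A$ is an almost-everywhere limit of uniformly bounded step functions with finitely many jumps and rational values. By dominated convergence, there are a positive integer $q$ and a step function $w$ as above, both independent of $M$, such that
\begin{equation}\label{eq:mgf}
\int g_1e^{sw/q}\,dy\le e^{-\EML+\epsilon},\qquad\int g_0e^{-(1-s)w/q}\,dy\le e^{-\EML+\epsilon}.
\end{equation}
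Take
\[
k=\min\left\{\left\lfloor\frac N2\right\rfloor,\left\lfloor\frac{M}{\sqrt{\min\{\Lambda,\sqrt M\}}}\right\rfloor\right\}.
\]
Since $T\to\infty$, we have $\Lambda\to\infty$. Together with $\rho\to\infty$, this gives
\begin{equation}\label{eq:k}
k/M\to0,\qquad k^2/M\to\infty,\qquad k\Lambda/M\to\infty .
\end{equation}
For large $M$ the RC detector is thus well defined, and it is an $(N,T)$-receiver.

Let $\eta=\min\{1/8,q\epsilon/(32W)\}$. If $U<\eta k$ and $M$ is large, the right-hand side of \eqref{eq:acc} is at most $q\epsilon$. An error then requires $\sum_mw(Y_m)/q>-\epsilon M$ when $S=1$, and $\sum_mw(Y_m)/q\le\epsilon M$ when $S=0$. By Markov's inequality and \eqref{eq:mgf}, each of these events has conditional probability at most $e^{-M(\EML-2\epsilon)}$.

It remains to bound $\Pr\{U\ge\eta k\}$, which is zero if $T=\infty$. Otherwise, under either hypothesis, each particle is late with probability at most $\Fb(T-\Delta)=e^{1-\Lambda}$. With $u=\lceil\eta k\rceil$, a union bound gives, for large $M$,
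\[
\Pr\{U\ge\eta k\}\le\binom Mu e^{(1-\Lambda)u}\le\left(\frac{e^2M}{\eta k}e^{-\Lambda}\right)^u\stackrel{(a)}{\le}e^{-\eta k\Lambda/2},
\]
where (a) uses $M/k=o(\Lambda)$ and $\Lambda\to\infty$. By \eqref{eq:k}, this bound decays faster than any exponential in $M$.

We have shown that $\liminf-\frac1M\log P_\varepsilon\ge\EML-2\epsilon$ for these detectors. Letting $\epsilon$ decrease to zero sufficiently slowly with $M$ gives one sequence of RC detectors whose exponent is at least $\EML$. The opposite inequality follows from \eqref{eq:sandwich}.
\end{proof}

\section{Transmission below the Threshold: Optimality of the FA Exponent}\label{sec:conv}

Given a receiver, we construct two patterns of arrivals, one for each hypothesis, that lead it through the same states at a sequence of checkpoints. We first do so on short time intervals, ignoring the total number of particles. We then correct the totals, and it is this step that produces $N_c$.

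\subsection{Two Lemmas}

For a bounded interval $I=(t,t']$ with $0\le t<t'\le T$, let $\kappa_I(\sigma,\sigma';u)$ be the probability that the receiver passes from state $\sigma$ at time $t$ to state $\sigma'$ at time $t'$, when exactly $u$ particles arrive in $I$ at i.i.d. uniform times.

\begin{lemma}\label{lem:cell}
For every $\gamma\ge1$ there is a constant $C=C(\gamma)$ with the following property. Let $n\ge N$ and $\mu_0,\mu_1\in[n/\gamma,\gamma n]$. For every $(N,T)$-receiver, interval $I$ and state $\sigma$, there are a state $\sigma'$ and integers $u_0,u_1\ge0$ such that
\[
|u_i-\mu_i|\le Cn(N/n)^{1/4},\qquad\kappa_I(\sigma,\sigma';u_i)\ge e^{-C\sqrt{nN}},\qquad i=0,1 .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cell}.
\end{proof}

Lemma~\ref{lem:cell} is an auxiliary estimate for independent observations, in the spirit of \cite{tay08} and of the potential-function bound of \cite{wang24}, and we do not claim it as a contribution. Part (a) of the next lemma uses the classical ordering argument for zero-sum sequences of integers \cite{lambert87}.

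\begin{lemma}\label{lem:zero}
Let $B\ge1$ and $\delta_1,\dots,\delta_K$ be integers with $|\delta_j|\le B$, and let $D=\sum_j\delta_j$. For $\mJ\subseteq\{1,\dots,K\}$, put $r=\sum_{j\notin\mJ}\delta_j$.
\begin{enumerate}[label=(\alph*)]
\item There is a set $\mJ$ with $r=0$ and $\sum_{j\in\mJ}|\delta_j|\le|D|+4B^2$.
\item There is a set $\mJ$ with $0\le r\le B$ and $\sum_{j\in\mJ}|\delta_j|\le|D|+B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mJ$ be the complement of a maximal, possibly empty, index set with sum zero. The terms in $\mJ$ sum to $D$, and no nonempty subset of them sums to zero. Starting from zero, add an unused positive term of $\mJ$ when the running sum is at most zero, and an unused negative term otherwise. Stop when no term of the required sign is left. The running sums are distinct and lie in $\{1-B,\dots,B\}$, so fewer than $2B$ terms are used. The terms of the exhausted sign therefore have total magnitude at most $2B^2$. Those of the other sign have total magnitude at most $|D|+2B^2$.

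(b) Start with $\mJ=\emptyset$. If $D>B$, move positive terms into $\mJ$ one at a time until $r\le B$. If $D<0$, move negative terms into $\mJ$ until $r\ge0$. In all cases we end with $0\le r\le B$ and $\sum_{j\in\mJ}|\delta_j|=|D-r|$.
\end{proof}

\subsection{The Converse}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $\Delta<a<b<\infty$, and let $m_i=\int_a^bg_i\,dy$. We show that
\begin{equation}\label{eq:goal}
P^*(M,N,T)\ge\min\{m_0,m_1\}^Me^{-o(M)}.
\end{equation}
This suffices by \eqref{eq:sandwich}, because $m_0\to\Fb(\Delta)$ and $m_1\to1$ as $a\downarrow\Delta$ and $b\to\infty$. All estimates below are uniform over receivers, with constants that may depend on $a$ and $b$. We may assume $T\ge b+1$. Indeed, replacing $T$ by $\max\{T,b+1\}$ enlarges the class of receivers and multiplies $\Lambda$ by at most the constant $\Lambda(b+1)$.

{\em Step 1: A common sequence of states.}
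Let $K=\lceil M\rho^{1/4}/N\rceil$ and $n=M/K$. Since $N\le\rho M$, we have $M\rho^{1/4}/N\ge\rho^{-3/4}\to\infty$, so $n\sim N\rho^{-1/4}$. It follows that
\begin{equation}\label{eq:scales}
K\to\infty,\qquad N/n\to0,\qquad K=o(M),\qquad n\min\{n,\Lambda\}=o(M).
\end{equation}
Divide $(a,b]$ into cells $I_1,\dots,I_K$ of equal length, and define
\[
\pi_{ij}=\frac1{m_i}\int_{I_j}g_i\,dy,\qquad\zeta=(N/n)^{1/8},\qquad\mu_{ij}=(1-\zeta)M\pi_{ij}.
\]
The functions $g_i$ are continuous and positive on $[a,b]$. Hence, for large $M$, all $\mu_{ij}$ lie in $[n/\gamma,\gamma n]$ for a constant $\gamma$.

Choose a state $\sigma_0$ that has probability at least $1/N$ at time $a$ when no particle has arrived. Applying Lemma~\ref{lem:cell} to the cells in order, we obtain states $\sigma_1,\dots,\sigma_K$ and counts $u_{ij}$ with
\begin{equation}\label{eq:kappa}
\kappa_{I_j}(\sigma_{j-1},\sigma_j;u_{ij})\ge e^{-C\sqrt{nN}},\qquad0\le u_{ij}\le B\triangleq\lceil(\gamma+C)n\rceil,
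\end{equation}
and $\sum_j|u_{ij}-\mu_{ij}|\le C\zeta^2M$. In particular,
\begin{equation}\label{eq:typical}
\sum_{j=1}^K|u_{ij}-M\pi_{ij}|=o(M),\qquad i=0,1 .
\end{equation}
The total $M_0=\sum_ju_{0j}$ satisfies $M-M_0=o(M)$, and $M_0\le(1-\zeta+C\zeta^2)M\le M$ for large $M$.

{\em Step 2: Correcting the totals.}
Let $\delta_j=u_{0j}-u_{1j}$, so that $|\delta_j|\le B$ and $D=o(M)$. If $n\le\Lambda$, then $B^2=o(M)$ by \eqref{eq:scales}, and we apply Lemma~\ref{lem:zero}(a). If $n>\Lambda$, then $B\Lambda=o(M)$, and we apply Lemma~\ref{lem:zero}(b). In both cases,
\begin{equation}\label{eq:late}
\sum_{j\in\mJ}|\delta_j|=o(M),\qquad r\ge0,\qquad\Fb(T-\Delta)^r=e^{-o(M)},
\end{equation}
where the last power is $1$ if $r=0$. For each $j\in\mJ$, replace $u_{1j}$ by $u_{0j}$. This preserves \eqref{eq:kappa}, because both counts lead from $\sigma_{j-1}$ to $\sigma_j$. It preserves \eqref{eq:typical} by \eqref{eq:late}. The new total is $M_1=\sum_ju_{1j}=M_0-r$.

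{\em Step 3: The probability of the counts.}
Let $p_i$ be the probability that $M_i$ independent draws from $\pi_i=(\pi_{ij})_j$ have the counts $u_i=(u_{ij})_j$. A type is the most probable type under its own distribution, so the method of types \cite[Sec.~11.1]{coverthomas} gives
\[
p_i\ge\binom{M_i+K-1}{K-1}^{-1}\exp\big(-M_i\,\mathsf{KL}(u_i/M_i\,\|\,\pi_i)\big).
\]
The binomial coefficient is $e^{o(M)}$ since $K=o(M)$. Bounding relative entropy by the $\chi^2$-divergence,
\[
\mathsf{KL}(u_i/M_i\,\|\,\pi_i)\le\max_j\left|\frac{u_{ij}}{M_i\pi_{ij}}-1\right|\cdot\sum_j\left|\frac{u_{ij}}{M_i}-\pi_{ij}\right|=O(1)\cdot o(1),
\]
by \eqref{eq:kappa}, \eqref{eq:typical} and $M\pi_{ij}\ge n/\gamma$. Hence $p_i=e^{-o(M)}$.

{\em Step 4: The probability of error.}
Under $S=i$, consider the following event. Particles $1,\dots,M_i$ arrive in $(a,b]$ with cell counts $u_i$. The next $M-M_0$ particles arrive in $(b,b+1]$. If $i=1$, the remaining $r$ particles arrive after $T$.

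The cell lengths tend to zero, so on every cell $g_i$ is at least $1-o(1)$ times its average over the cell, uniformly in $j$. On $(b,b+1]$ both densities exceed a constant $\beta>0$. The law of the observed arrivals, restricted to our event, therefore dominates
\[
(1-o(1))^M\,m_i^M\,p_i\,\beta^{M-M_0}\,\Fb(T-\Delta)^r=m_i^Me^{-o(M)}
\]
times the law $\mathcal U_i$ that places $u_{ij}$ independent uniform arrivals in each $I_j$ and $M-M_0$ in $(b,b+1]$.

Under either $\mathcal U_i$, the receiver passes through $\sigma_0,\dots,\sigma_K$ with probability at least
\[
N^{-1}e^{-CK\sqrt{nN}}=N^{-1}e^{-CM\sqrt{N/n}}=e^{-o(M)} .
\]
Its input after time $b$ is independent of the past and has the same law under $\mathcal U_0$ and $\mathcal U_1$. Given this sequence of states, one of the two decisions thus has probability at least $1/2$ under both laws. That decision is an error under one of the hypotheses, which proves \eqref{eq:goal}.
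\end{proof}

\section{Performance Comparison of the ML and FA Detectors for Finite $M$}\label{sec:comp}

Proposition~\ref{prop:gap} shows that the ML detector eventually outperforms the FA detector by an arbitrarily large factor. We now find how many particles this takes when $\Delta/c$ is large. Let $L$ have the Landau distribution \cite{landau44}, the stable law of index $1$ with $\E\{e^{-tL}\}=e^{t\log t}$ for $\operatorname{Re}t\ge0$. Its distribution function $F_L$ is continuous and takes values strictly between $0$ and $1$. Define
\begin{equation}\label{eq:Mstar}
M^*=\frac{e^{5+\gamma_{\text E}}}{32}\exp\left(12(1-\log2)\frac\Delta c\right).
\end{equation}
The prefactor is approximately $8.26$, and $12(1-\log2)\approx3.68$.

\begin{theorem}\label{thm:landau}
For L\'evy noise with scale parameter $c$,
\begin{equation}
\lim_{\Delta/c\to\infty}\ \sup_{M\ge1}\left|\frac{\PML}{\PFA}-F_L\left(\log\frac{M^*}{M}\right)\right|=0 .
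\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:landau}.
\end{proof}

\begin{remark}[{\em Small and large $M$}]
As $\Delta/c\to\infty$, the FA detector is within a factor $1+o(1)$ of the minimal error probability if and only if $M/M^*\to0$. Likewise, $\PML=o(\PFA)$ if and only if $M/M^*\to\infty$. The range of ``small $M$'' observed in \cite{murin17} is therefore exponentially large in $\Delta/c$.
\end{remark}

\section{Conclusions}\label{sec:conc}

For binary signaling with a known number of particles, none of which is lost, the best exponent of a clocked receiver is governed by $N/N_c$. The RC detector attains the ML exponent when this ratio and the deadline tend to infinity. The two-state FA detector has the optimal exponent when the ratio tends to zero. For diffusion the two exponents always differ. For L\'evy noise and large $\Delta/c$, the error probabilities begin to separate at $M$ of order $M^*$.

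We have not determined the exponent when $N/N_c$ stays between two positive constants. The memory needed for larger constellations, and the effect of lost or interfering particles, are also not treated here.

\appendices
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

For mutually absolutely continuous laws $P_0,P_1$ and real $\tau$, define
\[
\mathsf B(\tau)=\int\min\{e^\tau dP_0,dP_1\},\qquad\mathsf G(\tau)=\log\frac{\min\{e^\tau,1\}}{\mathsf B(\tau)}\ge0,\qquad\mathsf A=\int_{-\infty}^\infty\mathsf G(\tau)\,d\tau .
\]
We use three properties of these quantities.

First, applying a common Markov kernel to $P_0$ and $P_1$ cannot decrease $\mathsf B$, so it cannot increase $\mathsf A$.

Second, $\mathsf G$ is the difference of two nondecreasing $1$-Lipschitz functions, and is therefore $1$-Lipschitz. Thus $\mathsf G(\tau)\ge\mathsf G(0)-|\tau|$, and $\mathsf A\ge\mathsf G(0)^2$.

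Third, consider an $N$-valued state with laws $p_0,p_1$, together with an observation that is independent of it under each hypothesis. For states of positive probability, let $\tau_\sigma=\log(p_0(\sigma)/p_1(\sigma))$. Then
\begin{align*}
\mathsf B_{\text{joint}}(\tau)&=\sum_\sigma p_1(\sigma)\,\mathsf B_{\text{obs}}(\tau+\tau_\sigma)
=\sum_\sigma\min\{e^\tau p_0(\sigma),p_1(\sigma)\}\,e^{-\mathsf G_{\text{obs}}(\tau+\tau_\sigma)}\\
&\ge\mathsf B_{\text{state}}(\tau)\exp\Big(-\sum_\sigma\mathsf G_{\text{obs}}(\tau+\tau_\sigma)\Big).
\end{align*}
Taking logarithms and integrating gives
\begin{equation}\label{eq:area}
\mathsf A_{\text{joint}}\le\mathsf A_{\text{state}}+N\mathsf A_{\text{obs}} .
\end{equation}

Now start the receiver in state $\sigma$ and, under hypothesis $i$, feed it a homogeneous Poisson process on $I$ with mean count $\mu_i$. Divide $I$ into $\lceil n\rceil\le2n$ equal parts. The arrivals in different parts are independent, and in each part the mean counts $\lambda_0,\lambda_1$ lie in $[1/(2\gamma),\gamma]$. For the observation in one part and $\tau\ge0$, the event of no arrival gives $\mathsf B_{\text{obs}}(\tau)\ge e^{-\gamma}$. Markov's inequality gives
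\[
1-\mathsf B_{\text{obs}}(\tau)\le P_1\left\{\frac{dP_1}{dP_0}>e^\tau\right\}\le e^{-\tau}e^{(\lambda_1-\lambda_0)^2/\lambda_0}\le e^{2\gamma^3-\tau}.
\]
Since $-\log\mathsf B\le(1-\mathsf B)/\mathsf B$, we obtain $\mathsf G_{\text{obs}}(\tau)\le e^{\gamma+2\gamma^3-\tau}$. Exchanging the hypotheses replaces $\mathsf G(\tau)$ by $\mathsf G(-\tau)$, so $\mathsf A_{\text{obs}}\le A_0\triangleq2e^{\gamma+2\gamma^3}$.

The initial state has $\mathsf A=0$. By \eqref{eq:area} and the first property, the state at the end of $I$ has $\mathsf A\le2A_0nN$. By the second property, it has $\mathsf B(0)\ge e^{-\sqrt{2A_0nN}}$. There are $N$ states and $\log N\le\sqrt{nN}$. Hence, with $C_1=1+\sqrt{2A_0}$, some state $\sigma'$ satisfies
\begin{equation}\label{eq:poisson}
\sum_{u\ge0}e^{-\mu_i}\frac{\mu_i^u}{u!}\,\kappa_I(\sigma,\sigma';u)\ge e^{-C_1\sqrt{nN}},\qquad i=0,1 .
\end{equation}
Let $h=Cn(N/n)^{1/4}\le Cn$. By the Poisson tail bound, the terms with $|u-\mu_i|>h$ contribute at most
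\[
2\exp\left(-\frac{h^2}{2(\mu_i+h)}\right)\le2\exp\left(-\frac{C^2\sqrt{nN}}{2(\gamma+C)}\right).
\]
For a sufficiently large $C=C(\gamma)\ge C_1+1$, this is at most half of the right-hand side of \eqref{eq:poisson}. Therefore some $u_i$ with $|u_i-\mu_i|\le h$ has $\kappa_I(\sigma,\sigma';u_i)\ge\frac12e^{-C_1\sqrt{nN}}\ge e^{-C\sqrt{nN}}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:landau}}\label{app:landau}

By scaling time, we may take $\Delta=1$. It suffices to prove convergence along a subsequence of any sequence of pairs $(c,M)$ with $c\to0$. We may thus assume that $M$ is constant or tends to infinity, that $\log(M^*/M)$ has a limit in $[-\infty,\infty]$, and that either $M\ge c^{-3}$ throughout or $M<c^{-3}$ throughout.

In this appendix the $Y_m$ are i.i.d. with the law of $Z_1$ given $Z_1>1$. Twice the minimal error probability of a binary test is the integral of the smaller of the two densities. Applying this to all arrivals, and to the first one, gives
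\begin{align}
\frac{2\PML}{\Fb(1)^M}&=\E\left\{\min\left\{1,e^{-\sum_m\ell(Y_m)}\right\}\right\},\label{eq:rML}\\
\frac{2\PFA}{\Fb(1)^M}&=\E\left\{\min\left\{1,e^{-\ell(\YFA)}\left(\frac{\Fb(\YFA-1)}{\Fb(\YFA)}\right)^{M-1}\right\}\right\}.\label{eq:rFA}
\end{align}
We show that \eqref{eq:rFA} tends to $1$, and that \eqref{eq:rML} equals $F_L(\log(M^*/M))+o(1)$.

The variable $\xi_m=Y_m^{-1/2}$ has the following density on $(0,1)$:
\begin{equation}\label{eq:psi}
\psi(\xi)=\frac{e^{-c\xi^2/2}}{\int_0^1e^{-cz^2/2}dz}=1+c\left(\frac16-\frac{\xi^2}2\right)+O(c^2).
\end{equation}
In terms of this variable,
\[
\ell(Y_m)=\frac c4A_m-H_m,\qquad A_m=\frac{2\xi_m^4}{1-\xi_m^2}\le\frac1{1-\xi_m},\qquad H_m=-\frac32\log(1-\xi_m^2)>0 .
\]
We write $\bar A$ and $\bar H$ for the averages over $m$.

\subsection{The FA Detector}

Since $\psi\le2$ for small $c$, a union bound gives $\max_mA_m=O_P(M)$. The first arrival has the largest $H_m$, so $\ell(\YFA)\le o_P(M)-H_1$.

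If $M$ is constant, then $\ell(\YFA)<0$ with probability tending to one, because $H_1$ converges in law to a positive variable. The ratio of tails in \eqref{eq:rFA} is always at least $1$.

If $M\to\infty$, then $\YFA\le2$ with probability tending to one. Since $\Fb(y)=\operatorname{erf}(\sqrt{c/(2y)})$, we have, uniformly for $1<y\le2$,
\[
\frac{\Fb(y-1)}{\Fb(y)}\ge\frac{\Fb(y/2)}{\Fb(y)}\to\sqrt2 .
\]
The $(M-1)$th power of this ratio outweighs $e^{-\ell(\YFA)}\ge e^{-o_P(M)}$.

In both cases the minimum in \eqref{eq:rFA} equals $1$ with probability tending to one.

\subsection{The ML Detector}

We use \eqref{eq:psi} and the integrals
\[
\int_0^1\log(1-\xi^2)\,d\xi=2\log2-2,\qquad\int_0^1\xi^2\log(1-\xi^2)\,d\xi=\frac23\log2-\frac89 .
\]
They give
\begin{equation}\label{eq:H}
\E\{H_1\}=3(1-\log2)-\frac c6+O(c^2),\qquad\psi(1)=1-\frac c3+O(c^2).
\end{equation}
The variance of $H_1$ is bounded.

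For $\bar A$ we use the classical characteristic-function argument for stable limits of index $1$, keeping track of the centering. Write
\[
A(\xi)=\frac{2\xi^4}{1-\xi^2}=\frac1{1-\xi}+\chi(\xi),\qquad\chi(\xi)=\frac1{1+\xi}-2-2\xi^2,\qquad\int_0^1\chi\,d\xi=\log2-\frac83 .
\]
Let $t\to0$ along the imaginary axis. The expansion of the exponential integral $E_2$ gives
\[
\int_0^1\left(1-e^{-t/(1-\xi)}\right)d\xi=1-E_2(t)=t(-\log t+1-\gamma_{\text E})+O(|t|^2).
\]
Since $\chi$ is bounded, dominated convergence shows that replacing $1/(1-\xi)$ by $A(\xi)$ adds $t\int_0^1\chi\,d\xi+o(|t|)$. Moreover, $|\psi(\xi)-\psi(1)|=O(c(1-\xi))$ and $|1-e^{-tA(\xi)}|\le|t|/(1-\xi)$. Replacing $\psi(\xi)$ by $\psi(1)$ in $\E\{1-e^{-tA_1}\}$ therefore changes it by $O(c|t|)$. Hence, as $t$ and $c$ tend to zero jointly,
\[
1-\E\{e^{-tA_1}\}=t\big(-\psi(1)\log t+C_0+o(1)\big),\qquad C_0=\log2-\gamma_{\text E}-\frac53 .
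\]
Suppose that $M\to\infty$, and let $L_M=\bar A-\psi(1)\log M-C_0$. For a fixed imaginary $t\neq0$, apply the last expansion at $t/M$ and take the $M$th power. Since $(\log M)^2/M\to0$, we obtain $\E\{e^{-tL_M}\}\to e^{t\log t}$. By L\'evy's continuity theorem,
\begin{equation}\label{eq:LM}
L_M\to L\quad\text{in distribution.}
\end{equation}

{\em The case $M\ge c^{-3}$.} Here $\bar H=\E\{H_1\}+O_P(M^{-1/2})=\E\{H_1\}+o_P(c)$. By \eqref{eq:Mstar} and \eqref{eq:H}, both $\psi(1)\log M^*$ and $\frac4c\E\{H_1\}-C_0$ are equal to
\[
\frac{12(1-\log2)}c+1+\gamma_{\text E}-\log2+O(c).
\]
It follows that
\[
\sum_{m=1}^M\ell(Y_m)=\frac{cM}4\left(L_M-\psi(1)\log\frac{M^*}M+o_P(1)\right).
\]
We have $cM\to\infty$ and $\psi(1)\to1$, and $F_L$ is continuous. By \eqref{eq:LM}, the expectation in \eqref{eq:rML} is therefore $F_L(\log(M^*/M))+o(1)$.

{\em The case $M<c^{-3}$.} Here $\log(M^*/M)\to\infty$, so we must show that \eqref{eq:rML} tends to $1$. We have $c\bar A\to0$ in probability. This follows from tightness if $M$ is constant, and from \eqref{eq:LM} and $c\log M\to0$ if $M\to\infty$. Also, $\bar H$ converges in law to a positive variable, which is the constant $3(1-\log2)$ if $M\to\infty$. Hence $\sum_m\ell(Y_m)=M(c\bar A/4-\bar H)$ is negative with probability tending to one, as required. \hfill$\square$

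\end{document}
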